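\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\RR{\mathcal{R}}
\def\PP{\mathcal{P}}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\hd{\widehat\partial}
\def\bd{\bar\partial}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Best estimates for two-level value functions]{Best subdifferential estimates for two-level value functions in terms of generalized Jacobians}
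\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimistic and pessimistic bilevel programming, two-level value functions, generalized Jacobian, N\"urnberger condition, sharp estimates}

\begin{abstract}
Dempe, Mordukhovich and Zemkoho \cite{DMZ} proved Lipschitz continuity and subdifferential estimates for the two-level value functions of bilevel programs with Lipschitzian data. Their qualification conditions involve the lower-level value function. We determine what follows from the generalized Jacobian of the data alone. We assume lower-level inequality constraints, a Mangasarian--Fromovitz condition, and inner semicontinuity of the two-level solution map. If a directional condition of N\"urnberger type holds, the optimistic (or pessimistic) value function is Lipschitz continuous, and we find the smallest valid estimate of its basic subdifferential. This is an explicit compact set, attained by a single program. If the condition fails, some program with the same generalized Jacobian has the whole space as subdifferential. When calmness is assumed as well, we identify two cases in which the optimistic estimate of \cite{DMZ}, written with generalized gradients, is the smallest one. Finally, an example involving the Cantor set shows that the strongest necessary optimality condition based on the generalized Jacobian has no semialgebraic description.
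\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In a {\em bilevel program} a leader chooses $x\in\R^n$, and a follower answers with a point of
\[
S(x):=\arg\min_y\{f(x,y)\mid y\in K(x)\},\qquad K(x):=\{y\in\R^m\mid g_i(x,y)\le0,\ i=1,\dots,\ell\}.
\]
The follower's optimal value is denoted by $\ph(x)$. Given the leader's cost $F$ and a closed set $X\subset\R^n$, the {\em optimistic} and {\em pessimistic} problems minimize over $X$ the respective {\em two-level value functions}
\[
\ph_\circ(x):=\inf\{F(x,y)\mid y\in S(x)\},\qquad \ph_p(x):=\sup\{F(x,y)\mid y\in S(x)\}.
\]
Let $S_\circ(x)$ and $S_p(x)$ be the sets on which these extrema are attained. We identify a program with its {\em data map} $G:=(F,f,g_1,\dots,g_\ell)$, which is always locally Lipschitz in $z=(x,y)$. The reference point is the origin, and $G(0)=0$; in particular, all constraints are active there.

These functions were studied for smooth data in \cite{DMZ12,DMZ14} and for Lipschitzian data in \cite{DMZ}. Theorem~3.5 of \cite{DMZ} assumes inner semicontinuity of $S_\circ$, a Mangasarian--Fromovitz condition, a coderivative condition on $f-\ph$, and calmness of the value function constraint. The last assumption means that, for some $\rho>0$,
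\begin{equation}\label{calm}
\dist(z,\gph S)\le\rho\,\big(f(z)-\ph(x)\big)\quad\text{for all }z\in\gph K\text{ near }0.
\end{equation}
The theorem gives Lipschitz continuity of $\ph_\circ$ and an estimate of its basic subdifferential. Written with the generalized gradients $C_F,C_0,C_i$ of $F,f,g_i$ at the origin, the estimate reads
\begin{equation}\label{D}
\partial\ph_\circ(0)\subset D:=\Big\{v\;\Big|\;(v+r\xi,0)\in C_F+rC_0+\sum_{i=1}^\ell\beta_iC_i,\ \ r\ge0,\ \beta\ge0,\ \xi\in\Xi\Big\},
\end{equation}
where $\Xi:=\{\xi\mid(\xi,0)\in C_0+\sum_i\gamma_iC_i,\ \gamma\ge0\}$. The pessimistic estimate \cite[Theorem~5.1]{DMZ} is derived from the optimistic one by a change of sign and a convex hull.

These results leave room for improvement in two directions. Two of the assumptions involve $\ph$, which is not part of the data. Also, a nonempty $D$ contains a line as soon as $\Xi$ has two points, while the subdifferential of a Lipschitz function is bounded. We therefore fix the generalized Jacobian $\A$ of $G$ at the origin and ask for the union of the subdifferentials over {\em all} programs with this Jacobian. This union is the smallest estimate that can be stated in terms of $\A$.

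Under the Mangasarian--Fromovitz condition and inner semicontinuity we compute the union completely. It is the same for both models, and it depends on a condition (N) on linear programs built from $\A$.
\begin{itemize}
\item If (N) holds, then \eqref{calm} and Lipschitz continuity are automatic. The union is the compact, generally nonconvex set \eqref{E}, and one program attains all of it (Theorems~\ref{upper} and~\ref{attain}).
\item If (N) fails, some program violates \eqref{calm} and has $\partial\ph_\circ(0)=\partial\ph_p(0)=\R^n$ (Theorem~\ref{fail}). Thus no weaker condition on $\A$ can replace the assumptions involving $\ph$.
\end{itemize}
If \eqref{calm} is kept as an assumption, Theorem~\ref{DMZsharp} shows that \eqref{D} cannot be reduced in two cases: a constrained follower with a one-point set $\Xi$, and an unconstrained follower whose cost is not strictly differentiable at the reference point. Theorem~\ref{cantor} shows that optimality conditions behave differently from estimates. Even under (N), the linear perturbations of $F$ that are compatible with local optimality can form a Cantor set.

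Condition (N) is a directional and nonsmooth form of a condition of N\"urnberger \cite{Nu}. C\'anovas, Klatte, L\'opez and Parra \cite{CKLP} showed that the latter implies Lipschitz stability of canonically perturbed convex programs and characterizes it for linear ones. The idea of treating the reference point separately from nonzero directions comes from directional variational analysis \cite{Gf,BGO}, which was applied to bilevel programs in \cite{BY,BYYZ}. Recent estimates and optimality conditions for nonsmooth data appear in \cite{MY,Luo}, and \cite{CLS} establishes further regularity of $\ph_\circ$ and $\ph_p$ for smooth data under an error bound. On the negative side, \cite{HS} shows how restrictive calmness of the value function constraint is, and \cite{BLPV} shows that smooth bilevel programs can have very irregular value functions. To our knowledge, neither the smallest estimate nor a necessary and sufficient criterion has been found before for a prescribed generalized Jacobian.

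Section~\ref{prelim} collects the tools. Section~\ref{sens} derives the estimate and shows that it is attained. Section~\ref{limits} treats the remaining sharpness results, Section~\ref{opt} concerns optimality conditions, and Section~\ref{concl} lists what is left open.

\section{Preliminaries on Generalized Differentiation}\label{prelim}

We follow \cite{Cl,RW}. The {\em regular subdifferential} $\hd\psi(x)$ consists of all $v$ with $\psi(x')\ge\psi(x)+\la v,x'-x\ra+o(|x'-x|)$. The {\em basic subdifferential} $\partial\psi(x)$ consists of the limits of $v_k\in\hd\psi(x_k)$ with $x_k\to x$ and $\psi(x_k)\to\psi(x)$. Applied to the indicator function $\delta_\Gamma$ of a set, they give the normal cones $\widehat N_\Gamma$ and $N_\Gamma$.

The {\em generalized Jacobian} $\bd G(z)$ is the convex hull of the limits of Jacobians at points tending to $z$. It is upper semicontinuous in $z$, and $\partial\la\lambda,G\ra(z)\subset\bd G(z)^{\top}\lambda$. If $\bd G$ takes values in a compact convex set $\C$ on an open convex set, then on that set
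\begin{equation}\label{mv}
G(z')-G(z)\in\C(z'-z);
\end{equation}
see \cite[Proposition~2.6.5]{Cl}. We also use the chain rule \cite[Theorem~10.49]{RW}. Let $\theta$ be lower semicontinuous and finite at $G(z)$, and suppose that no nonzero singular subgradient $\lambda$ of $\theta$ at $G(z)$ satisfies $0\in\partial\la\lambda,G\ra(z)$. Then
\begin{equation}\label{chain}
\partial(\theta\circ G)(z)\subset\{A^{\top}\lambda\mid A\in\bd G(z),\ \lambda\in\partial\theta(G(z))\}.
\end{equation}

For a $(2+\ell)\times(n+m)$ matrix $A$, denote the rows corresponding to $F$, $f$ and $g_i$ by $(a_F,b_F)$, $(a_0,b_0)$ and $(a_i,b_i)$. The {\em Mangasarian--Fromovitz condition} for $A$ is
\begin{equation}\tag{MF}
0\notin\co\{b_1,\dots,b_\ell\}.
\end{equation}
A {\em multiplier} of $A$ is a vector $\gamma\in\R^\ell_+$ with $b_0+\sum_i\gamma_ib_i=0$. It is {\em degenerate} if fewer than $m$ of its entries are positive. Under (MF), the matrix $A$ has a multiplier supported in $I$ if and only if $0\in\co\{b_i\mid i\in I\cup\{0\}\}$.

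\begin{lem}[\bf consequences of the Mangasarian--Fromovitz condition]\label{mf}
Let $y\in K(x)$, and let all matrices of $\bd G(x,y)$ satisfy {\rm(MF)}. Then $y$ is a limit of points $y'$ with $g_i(x,y')<0$ for all $i$. If $y$ is a local minimizer of $f(x,\cdot)$ on $K(x)$, then some $A\in\bd G(x,y)$ has a multiplier supported in the active set.
\end{lem}
\begin{proof}
If the first claim failed, $y$ would locally minimize the maximum of the active $g_i(x,\cdot)$. Fermat's rule and \eqref{chain} would then contradict (MF). For the second claim, apply the same rules to the maximum of $f(x,\cdot)-f(x,y)$ and the active $g_i(x,\cdot)$.
\end{proof}

Call a compact convex set $\A$ of matrices {\em admissible} if all its members satisfy (MF) and at least one has a multiplier. By Lemma~\ref{mf}, the second requirement is necessary for $0\in S(0)$. {\em From now on $\A$ is admissible}, and $\A_\ve$ denotes its closed $\ve$-neighborhood.

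For $*\in\{\circ,p\}$, let $\PP_*(\A)$ be the class of programs with $G(0)=0$ and $\bd G(0)=\A$ for which $S_*$ is {\em inner semicontinuous} at the origin. This means that $0\in S_*(0)$ and $\dist(0,S_*(x))\to0$ as $x\to0$. The smallest estimate in terms of $\A$ is
\[
E_*(\A):=\bigcup_{G\in\PP_*(\A)}\partial\ph_*(0).
\]

All our examples are built with the following logarithmic cutoff.

\begin{lem}[\bf insertion of a matrix]\label{ins}
Let $G$ be affine with matrix $A\in\A$ on the ball of radius $r$ about $z_0$. Let $A'\in\A$ and $\delta>0$. Then $G$ can be changed inside this ball, remaining locally Lipschitz, to
\begin{equation}\label{insf}
G(z_0)+\big(A+\theta(z)(A'-A)\big)(z-z_0),\qquad0\le\theta\le1,
\end{equation}
where $\theta=1$ near $z_0$ and the new Jacobians lie in $\A_\delta$.
\end{lem}
\begin{proof}
Take $\theta(z):=\min\{1,\tau\log(r/|z-z_0|)\}$. The Jacobian of \eqref{insf} differs from $A+\theta(z)(A'-A)\in\A$ by at most $\tau\|A'-A\|$, so a small $\tau>0$ works.
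\end{proof}

We name two further operations. To {\em lower} $g_i$ at $z_0$ is to subtract $\delta\max\{0,r-|z-z_0|\}$ from it, with small $\delta,r>0$. Next, suppose that $\bd G(0)\subset\A$ and that $G$ is affine, with matrices in $\A$, near distinct nonzero points $z_k\to0$. To {\em fill} $G$ at these points is to insert there matrices that accumulate at every point of $\A$, using errors $\delta_k\to0$ and disjoint balls as small as we wish. After filling,
\begin{equation}\label{full}
\bd G(0)=\A\quad\text{and}\quad\partial\la\lambda,G\ra(0)=\A^{\top}\lambda\ \text{ for all }\lambda.
\end{equation}
That every compact convex set of matrices is a generalized Jacobian was proved by Bartl and Fabian \cite{BF}.

\section{The Smallest Estimate for the Two-Level Value Functions}\label{sens}

For a matrix $A$ and a direction $d\in\R^n$, consider the linear program
\[
\mathrm{LP}(A,d):\qquad\min_w\ \la b_0,w\ra\quad\text{subject to}\quad\la a_i,d\ra+\la b_i,w\ra\le0,\quad i=1,\dots,\ell.
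\]
Under (MF) it is feasible, and it is solvable if $A$ has a multiplier. Call $I\subset[\ell]:=\{1,\dots,\ell\}$ {\em reachable} if, for some $A\in\A$ and some $d\ne0$, all constraints in $I$ are active at one solution of $\mathrm{LP}(A,d)$. The family $\RR$ of reachable sets is closed under taking subsets. Our condition is
\begin{equation}\tag{N}
\text{no matrix of $\A$ has a degenerate multiplier with reachable support.}
\end{equation}
The matrix that makes a set reachable may differ from the matrix that carries the multiplier.

A {\em basis} is a set $B\in\RR$ with $m$ elements such that $0\in\inte\co\{b_i\mid i\in B\cup\{0\}\}$ for every $A\in\A$. Let $\B$ be the family of bases, and let $\RR_0$ be the family of reachable sets that contain a basis. For $I\in\RR_0$, let $I^\flat$ be the intersection of all bases contained in $I$. For $J\subset I\subset[\ell]$ put
\[
M(A,I,J):=\Big\{a_F+\sum_{i\in I}\mu_ia_i\;\Big|\;b_F+\sum_{i\in I}\mu_ib_i=0,\ \ \mu_i\ge0\text{ for }i\in I\setminus J\Big\}.
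\]
Fix any $A_0\in\A$. The estimate will be
\begin{equation}\label{E}
E(\A):=M(\A)\ \cup\ \bigcap_{B\in\B}M(A_0,[\ell],B),\qquad\text{where }\ M(\C):=\bigcup_{A\in\C}\ \bigcup_{I\in\RR_0}M(A,I,I^\flat).
\end{equation}
The families $\RR$, $\RR_0$ and $\B$ always refer to $\A$. It will follow from Theorems~\ref{upper} and~\ref{attain} that, under (N), the set $E(\A)$ does not depend on $A_0$.

\begin{lem}[\bf persistence of a support]\label{pers}
Let $\C$ be a connected set of matrices satisfying {\rm(MF)}, none of which has a degenerate multiplier supported in $I$. If one of them has a multiplier supported in $I$, then $I$ contains a set $B$ with $m$ elements such that $0\in\inte\co\{b_i\mid i\in B\cup\{0\}\}$ for all matrices of $\C$.
\end{lem}
\begin{proof}
By Carath\'eodory's theorem the given multiplier can be replaced by one whose support $B\subset I$ has at most $m$ elements, hence exactly $m$. The matrices of $\C$ with $0\in\co\{b_i\mid i\in B\cup\{0\}\}$ form a nonempty relatively closed set. For any of them, the origin is not a convex combination of only $m$ of these $m+1$ vectors, by (MF) and the absence of degenerate multipliers. So the vectors span a simplex with the origin in its interior. The set is therefore also relatively open, and it equals $\C$.
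\end{proof}

\begin{lem}[\bf properties of nearby matrices]\label{near}
Assume {\rm(N)}. Then $\B\ne\emptyset$, and there are $\ve,\kappa>0$ such that every $A\in\A_\ve$ satisfies {\rm(MF)} and the following.
\begin{itemize}
\item[\bf(a)] $\max_{i\in B\cup\{0\}}\la b_i,w\ra\ge\kappa|w|$ for all $B\in\B$ and $w\in\R^m$.
\item[\bf(b)] If $A$ has a multiplier supported in $I\in\RR$, then $I$ contains a basis.
\item[\bf(c)] For $d\ne0$, the active set of each solution of $\mathrm{LP}(A,d)$ belongs to $\RR$.
\item[\bf(d)] If $I\in\RR_0$, $\sum_{i\in I}\mu_ib_i=0$, and $\mu_i\ge0$ for $i\in I\setminus I^\flat$, then $\mu=0$.
\end{itemize}
\end{lem}
\begin{proof}
For $A\in\A$, assertion (b) follows from Lemma~\ref{pers}. Some $A\in\A$ has a multiplier. For $d\ne0$ the program $\mathrm{LP}(A,d)$ then has a solution and a complementary multiplier, so $\B\ne\emptyset$. Conditions (MF) and (a) extend to a neighborhood of $\A$ by compactness. So does (b), which says that $0\notin\co\{b_i\mid i\in I\cup\{0\}\}$ for the finitely many $I\in\RR\setminus\RR_0$.

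Suppose that (c) fails for every $\ve$. Then there are $A_k\to A\in\A$, unit vectors $d_k\to d$, and solutions $w_k$ of $\mathrm{LP}(A_k,d_k)$ with a fixed active set $I\notin\RR$. By (MF), one vector is feasible for all these programs when $k$ is large. Hence the left side of (a) is bounded above at $w_k$, and the $w_k$ are bounded. Their complementary multipliers are bounded by (MF). Passing to the limit gives a solution of $\mathrm{LP}(A,d)$ at which $I$ is active, a contradiction.

In (d), the case $\mu\ge0$ is settled by (MF). Otherwise take a multiplier $\gamma$ supported in a basis $B\subset I$, which exists by (a), and the largest $t$ with $\gamma+t\mu\ge0$. This multiplier vanishes at an index $j$ with $\mu_j<0$, so $j\in I^\flat$. By (b), the set $I\setminus\{j\}$ contains a basis, which contradicts $j\in I^\flat$.
\end{proof}

We now show that the graph of $S$ is locally the preimage under $g$ of the closed cone
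\[
\Gamma:=\{u\in\R^\ell_-\mid\text{there is }B\in\B\text{ with }u_i=0\text{ for all }i\in B\}.
\]
We need this along the whole homotopy $G^t(z):=(1-t)A_0z+tG(z)$, $0\le t\le1$, whose components are written $F^t,f^t,g^t$.

\begin{prop}[\bf local description of the lower-level solutions]\label{loc}
Assume {\rm(N)}, $G(0)=0$ and $\bd G(0)\subset\A$. There are open balls $U\subset\R^n$ and $V\subset\R^m$ about the origin such that, for $t\in[0,1]$ and $x\in U$, exactly one point $y=s_t(x)$ of $V$ satisfies $g^t(x,y)\in\Gamma$. For this point,
\begin{equation}\label{sharp}
\kappa|y'-y|\le\max\big\{f^t(x,y')-f^t(x,y),\ g^t_1(x,y'),\dots,g^t_\ell(x,y')\big\}\quad\text{for all }y'\in V.
\end{equation}
Its active set belongs to $\RR_0$ if $x\ne0$. The maps $s_t$ are uniformly Lipschitz, $s_t(0)=0$, and $|s_t(x)-s_{t'}(x)|\le C|t-t'||x|$ for a constant $C$.
\end{prop}
\begin{proof}
Choose $U$ and $V$ so that $\bd G\subset\A_\ve$ on $U\times V$. The same inclusion holds for $G^t$. Let $Z$ be the set of $(t,x,y)\in[0,1]\times U\times V$ with $g^t(x,y)\in\Gamma$. Each point of $Z$ satisfies \eqref{sharp}, by \eqref{mv} and Lemma~\ref{near}(a).

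Take $(t,z)$ and $(t',z')$ in $Z$, labeled so that $f^{t'}(z')\le f^t(z)$. Every term on the right of \eqref{sharp} is then at most $|G^t(x,y')-G^{t'}(x',y')|$. With $L:=\max_{A\in\A_\ve}\|A\|$ we obtain
\begin{equation}\label{lip}
\kappa|y-y'|\le L|x-x'|+2L|t-t'|\max\{|z|,|z'|\}.
\end{equation}
Since $(t,0,0)\in Z$, it follows that $\kappa|y|\le L|x|$ on $Z$. Shrink $U$ so that this bound places $y$ in $\frac12V$. Uniqueness and the Lipschitz estimates follow from \eqref{lip}.

Let $(t,x,y)\in Z$ with $x\ne0$. By \eqref{mv}, $G^t(x,y)=A(x,y)$ for some $A\in\A_\ve$. Thus $y$ is feasible for $\mathrm{LP}(A,x)$ and a basis is active there. By Lemma~\ref{near}(a) it is a solution, and by Lemma~\ref{near}(c) its active set is reachable.

It remains to prove existence for a fixed $x\ne0$. Let $T$ be the set of $t$ for which some $(t,x,y)$ lies in $Z$. It is closed because $y\in\frac12V$. The program $\mathrm{LP}(A_0,x)$ has a solution $y$, and a basis is active at $y$ by Lemma~\ref{near}(b). Small positive multiples of $(x,y)$ give points of $Z$, so $\kappa|y|\le L|x|$. Hence $0\in T$.

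To see that $T$ is open, let $(t,x,y)\in Z$ have active set $I$. For $t'$ near $t$, minimize $f^{t'}(x,\cdot)$ subject to $g^{t'}(x,\cdot)\le0$ on a closed ball about $y$ inside $V$. By Lemma~\ref{mf}, the point $y$ is a limit of strictly feasible points, and by \eqref{sharp} it is the only minimizer for $t'=t$. So minimizers $y'$ exist and tend to $y$ as $t'\to t$. For $t'$ close to $t$, the active set of $y'$ lies in $I\in\RR$. It contains a basis by Lemmas~\ref{mf} and~\ref{near}(b). Thus $t'\in T$, and $T=[0,1]$.
\end{proof}

\begin{thm}[\bf Lipschitz continuity and subdifferential estimate]\label{upper}
Let $\A$ be admissible and satisfy {\rm(N)}. Let $*\in\{\circ,p\}$ and $G\in\PP_*(\A)$. Then \eqref{calm} holds, $\ph_*$ is Lipschitz continuous around the origin, and $\partial\ph_*(0)$ is contained in the compact set $E(\A)$.
\end{thm}
\begin{proof}
Put $h_t(x):=F^t(x,s_t(x))$. For $x$ near $0$, the set $S_*(x)$ meets $V$, while \eqref{sharp} gives $S(x)\cap V\subset\{s_1(x)\}$. Hence $s_1(x)\in S_*(x)$ and $\ph_*=h_1$ near the origin. This proves Lipschitz continuity, and \eqref{calm} follows from \eqref{sharp}.

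{\em Step 1: points other than the origin.} By Lemma~\ref{near}(d) and compactness, the vectors $\mu$ in the definition of $M(\A_\ve)$ are bounded. Therefore the sets $M(\A_\delta)$ with $\delta\le\ve$ are compact, and they decrease to $M(\A)$ as $\delta\downarrow0$. We claim that for each $\delta\in(0,\ve]$,
\begin{equation}\label{off}
\partial h_t(x)\subset M(\A_\delta)\quad\text{for all }t\in[0,1]\text{ and all small }x\ne0.
\end{equation}

If $u\in\Gamma$ has zero set $I\in\RR_0$, then near $u$ the cone $\Gamma$ is the union of the faces given by the bases $B\subset I$. Intersecting their normal cones gives
\[
\widehat N_\Gamma(u)=\{\mu\mid\mu_i=0\text{ for }i\notin I,\ \ \mu_i\ge0\text{ for }i\in I\setminus I^\flat\}.
\]
The cone $N_\Gamma(u)$ is the union of the cones of this form over the sets $I'\in\RR_0$ contained in $I$.

Let $v\in\hd h_t(x)$ and $z:=(x,s_t(x))$, where $x\ne0$ is so small that $\bd G^t(z)\subset\A_\delta$ for all $t$. By Proposition~\ref{loc}, $(v,0)\in\hd(F^t+\delta_\Gamma\circ g^t)(z)$. Lemma~\ref{near}(d) verifies the qualification condition for \eqref{chain}. We obtain $A\in\A_\delta$ and $\mu\in N_\Gamma(g^t(z))$ with
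\[
(v,0)=(a_F,b_F)+\sum_i\mu_i(a_i,b_i).
\]
Thus $v\in M(\A_\delta)$, and \eqref{off} follows because this set is closed.

{\em Step 2: the origin.} We show that
\begin{equation}\label{inv}
\hd h_t(0)\setminus M(\A)\quad\text{does not depend on }t\in[0,1].
\end{equation}
Fix $v\notin M(\A)$. By \eqref{off} there is $\eta>0$ such that $\dist(v,\partial h_t(x))\ge\eta$ for all $t$ and all small $x\ne0$. Suppose that $v\in\hd h_t(0)$ for some $t$. Then
\[
k(x):=h_t(x)-\la v,x\ra+\tfrac\eta4|x|
\]
is nonnegative near the origin.

Suppose that $k(x_0)<\frac\eta2|x_0|$ for a small $x_0\ne0$. Minimize $k+\frac\eta2|\cdot-x_0|$ over the closed ball of radius $|x_0|$ about $x_0$. Its boundary values are at least $\frac\eta2|x_0|$, so a minimizer $x_1$ is interior, and in particular $x_1\ne0$. The sum rule gives $\dist(v,\partial h_t(x_1))\le\frac34\eta$, a contradiction. Therefore
\[
h_t(x)\ge\la v,x\ra+\tfrac\eta4|x|\quad\text{near the origin}.
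\]
Proposition~\ref{loc} gives $|h_t(x)-h_{t'}(x)|\le C'|t-t'||x|$ for a constant $C'>0$. Hence $v\in\hd h_{t'}(0)$ whenever $|t-t'|\le\eta/(4C')$. Finitely many such steps cover $[0,1]$, which proves \eqref{inv}.

{\em Step 3: conclusion.} Steps 1 and 2 give $\partial h_1(0)\subset M(\A)\cup\hd h_0(0)$. Near the origin, the graph of $s_0$ is the union over $B\in\B$ of the cones $\{z\mid g^0(z)\le0,\ g^0_i(z)=0\text{ for }i\in B\}$. So $v\in\hd h_0(0)$ means that $F^0(z)\ge\la v,x\ra$ on each of these cones. By Farkas' lemma,
\[
\hd h_0(0)=\bigcap_{B\in\B}M(A_0,[\ell],B).
\]
This set is compact because $h_0$ is Lipschitz.
\end{proof}

Step 2 is a variant of the homotopy invariance of minima studied in \cite{BEK,IS}. It is the reason why one linearization suffices in the second part of \eqref{E}, although the data need not be directionally differentiable.

\begin{thm}[\bf attainment of the estimate]\label{attain}
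Let $\A$ be admissible and satisfy {\rm(N)}. There is a program in $\PP_\circ(\A)\cap\PP_p(\A)$ such that $S$ is single-valued near the origin and $\partial\ph_\circ(0)=\partial\ph_p(0)=E(\A)$.
\end{thm}
\begin{proof}
Consider all triples $(I,A',v)$ with $I\in\RR_0$, $A'\in\A$ and $v\in M(A',I,I^\flat)$. Every $A'\in\A$ occurs, because $M(A',B,B)\ne\emptyset$ for a basis $B$. Choose a sequence of triples $(I_k,A'_k,v_k)$ that accumulates at each triple. For each $k$, choose $A_k\in\A$, $d_k\ne0$, and a solution $w_k$ of $\mathrm{LP}(A_k,d_k)$ at which $I_k$ is active.

Start with $G(z)=A_0z$. Before stage $k$, the map is linear on a ball about the origin of radius at most $1/k$. Inside this ball do the following.
\begin{itemize}
\item[(1)] Insert $A_k$ at the origin. Choose a positive multiple $z_k=(x_k,y_k)$ of $(d_k,w_k)$ in the interior of the new linear zone.
\item[(2)] Insert $A'_k$ at $z_k$, using a closed ball that misses the origin.
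\item[(3)] Within the new affine zone, lower at $z_k$ all $g_i$ with $i\notin I_k$.
\end{itemize}
Keep the Jacobians created at stage $k$ in $\A_{\ve/k}$, and let later stages work in a ball disjoint from the one used in (2).

The limit map is Lipschitz, its Jacobians lie in $\A_\ve$, and it satisfies \eqref{full}. Hence \eqref{sharp} holds for all $y'\in\R^m$, and $S(x)=\{s_1(x)\}$ near the origin. In particular, $\ph_\circ=\ph_p=h_1$ there.

The point $z_k$ is feasible with active set $I_k$, so $y_k=s_1(x_k)$ for large $k$. For $x$ near $x_k$, the active set at $z=(x,s_1(x))$ lies in $I_k$ and contains a basis. It therefore contains $I_k^\flat$. If $\mu$ represents $v_k\in M(A'_k,I_k,I_k^\flat)$, then
\[
F(z)-F(z_k)=\la v_k,x-x_k\ra-\sum_{i\in I_k}\mu_ig_i(z)\ge\la v_k,x-x_k\ra.
\]
Thus $v_k\in\hd h_1(x_k)$, and so $M(\A)\subset\partial h_1(0)$. The rest of $E(\A)$ lies in $\hd h_1(0)$ by \eqref{inv}. Theorem~\ref{upper} gives the reverse inclusion.
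\end{proof}

\begin{exa}[\bf comparison of the two estimates]\label{ex}
Let $n=m=1$ and $\ell=2$. Let $\A$ consist of the matrices with rows $(0,-1)$, $(0,1)$, $(a_1,-1)$, $(a_2,-1)$, where $a_1\in[1,2]$ and $a_2\in[-2,-1]$. The solution of $\mathrm{LP}(A,d)$ is $\max\{a_1d,a_2d\}$. Condition (N) holds, $\RR_0=\B=\{\{1\},\{2\}\}$, and the intersection in \eqref{E} is empty. Hence
\[
E(\A)=[-2,-1]\cup[1,2].
\]
With $X=\R$, the origin is therefore never a local solution for programs in $\PP_*(\A)$. On the other hand, $\Xi=[-2,2]$ and $D=\R$.
\end{exa}

\section{Limits of Pointbased Sensitivity Analysis}\label{limits}

We first show that nothing remains of Theorem~\ref{upper} when (N) fails.

\begin{thm}[\bf necessity of the N\"urnberger-type condition]\label{fail}
Let $\A$ be admissible and violate {\rm(N)}. There is a program in $\PP_\circ(\A)\cap\PP_p(\A)$ for which \eqref{calm} fails and $\partial\ph_\circ(0)=\partial\ph_p(0)=\R^n$.
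\end{thm}
\begin{proof}
There are $A,A'\in\A$, a direction $d\ne0$, and a solution $w$ of $\mathrm{LP}(A,d)$ with active set $I$, such that $A'$ has a degenerate multiplier supported in $I$. By (MF), the matrices of $\A$ with the latter property form a closed set. So we may take $A'$ to be the first such matrix on the segment starting at $A$. The matrix $A$ has a multiplier supported in $I$. By Lemma~\ref{pers}, applied to $[A,A')$ when $A'\ne A$,
\begin{equation}\label{seg}
\text{every matrix of $[A,A']$ has a multiplier supported in $I$.}
\end{equation}
Mark the rows of $A'$ by primes. Choose a degenerate multiplier $\gamma$ of $A'$ with support $J\subset I$ such that the vectors $b'_i$, $i\in J$, are linearly independent. Put $\xi:=a'_0+\sum_i\gamma_ia'_i$.

{\em Step 1: degenerate solutions near the origin.} Start with $G(z)=Az$, and let $z_k=(x_k,y_k):=2^{-k}(d,w)$. Insert $A'$ at each $z_k$, and fill $G$ at the points $-2^{-k}(d,0)$. Use closed balls whose projections to $\R^n$ are disjoint and miss the origin. Let $W_k$ be an open ball about $z_k$, inside the ball used there, on which $G$ is now affine with matrix $A'$. Within $W_k$, lower at $z_k$ all $g_i$ with $i\notin J$. Let the errors tend to zero, and keep them so small that all generalized Jacobians satisfy (MF). Then \eqref{full} holds, and
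\begin{equation}\label{lag}
f(z)=f(z_k)+\la\xi,x-x_k\ra-\sum_{i\in J}\gamma_ig_i(z)\quad\text{on }W_k.
\end{equation}

We claim that $y_k\in S(x_k)$. Feasible points $(x_k,y)\in W_k$ satisfy $f(x_k,y)\ge f(z_k)$ by \eqref{lag}. Outside $W_k$, formula \eqref{insf} gives $G(x_k,y)-G(z_k)=A''(0,y-y_k)$ with $A''\in[A,A']$. Before the lowering, all constraints in $I$ were active at $z_k$, and we use that value of $G(z_k)$ here. So \eqref{seg} gives the same inequality. Also $0\in S(0)$, because $G$ is unchanged on $\{x=0\}$.

{\em Step 2: localization.} The squared distance to a set containing the origin is locally Lipschitz and strictly differentiable at the origin with zero gradient. Adding such functions to $f$ and $F$ preserves \eqref{full}.

Let $W'_k$ be the closed ball concentric with $W_k$ of half the radius. Add to $f$ the squared distance to $\{0\}\cup\bigcup_kW'_k$. Now $S(0)=\{0\}$ and $\{x_k\}\times S(x_k)\subset W'_k$. Moreover, $f$ is coercive in $y$, locally uniformly in $x$. By Lemma~\ref{mf}, the map $K$ is nonempty-valued and lower semicontinuous on a closed ball $U$ about the origin. Hence $S$ is nonempty-valued and has compact graph over $U$. We discard the finitely many $k$ with $x_k\notin\inte U$. For $x$ near $x_k$ we have $\{x\}\times S(x)\subset W_k$.

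{\em Step 3: cusps.} Choose a linear map $\Lambda$ with $a'_i+\Lambda^{\top}b'_i=0$ for $i\in J$. Since $|J|<m$, there is a unit vector $e$ orthogonal to these $b'_i$ with $\la b'_F,e\ra\ge0$. Put
\[
\sigma_k(x):=y_k+\Lambda(x-x_k)+|x-x_k|^{1/3}e.
\]
Let $U_k\subset U$ be a small open ball about $x_k$. For $x$ in its closure, the point $(x,\sigma_k(x))$ lies in $W'_k$, the constraints in $J$ are active there, and the others hold strictly. So $\sigma_k(x)\in S(x)$ by \eqref{lag} and Step 2.

Take the graph of $S$ over $U$, and replace its part over each $U_k$ by the graph of $\sigma_k$. The result is a compact set $Y\subset\gph S$ that projects onto $U$. Add $\dist^2(\cdot,Y)$ to $f$. The graph of the new solution map over $U$ is exactly $Y$. Since $S(0)=\{0\}$, both $S_\circ$ and $S_p$ are inner semicontinuous at the origin for any continuous $F$.

Finally, add to $F$ the squared distance to $\{0,z_1,z_2,\dots\}$. It equals $|z-z_k|^2$ near $z_k$. Thus, for $x$ near $x_k$,
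\[
\ph_\circ(x)=\ph_p(x)=F(x,\sigma_k(x))\ge F(z_k)+\tfrac12|x-x_k|^{2/3}.
\]
Both regular subdifferentials at $x_k$ equal $\R^n$, and so do both basic subdifferentials at the origin.

At the feasible points $z=(x_k,y_k+\tau e)$ with small $\tau>0$, we have $f(z)-\ph(x_k)=\dist^2(z,\gph S)>0$. Letting $\tau\downarrow0$ for large $k$ shows that \eqref{calm} fails.
\end{proof}

\begin{cor}[\bf complete description of the smallest estimate]\label{dich}
For an admissible $\A$ and $*\in\{\circ,p\}$,
\[
E_*(\A)=\begin{cases}E(\A)&\text{if {\rm(N)} holds},\\ \R^n&\text{otherwise}.\end{cases}
\]
Moreover, {\rm(N)} is equivalent to each of the following statements.
\begin{itemize}
\item[\bf(i)] For every program in $\PP_*(\A)$, the function $\ph_*$ is Lipschitz around the origin.
\item[\bf(ii)] Every program in $\PP_*(\A)$ satisfies \eqref{calm}.
\end{itemize}
\end{cor}
\begin{proof}
Combine Theorems~\ref{upper}, \ref{attain} and~\ref{fail}.
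\end{proof}

Condition (N) always fails when $\ell<m$. In that case any proper estimate needs an assumption beyond the generalized Jacobian, such as \eqref{calm}. We next examine \eqref{D} under this assumption. Since \eqref{D} uses the generalized gradients separately, we let the rows of the matrices vary independently.

\begin{thm}[\bf optimality of the known estimate under calmness]\label{DMZsharp}
Let $\A=C_F\times C_0\times\dots\times C_\ell$ be admissible. Suppose that either
\begin{itemize}
\item[\bf(a)] $\ell\ge1$ and $\Xi$ is a singleton, or
\item[\bf(b)] $\ell=0$ and $C_0$ is not a singleton.
\end{itemize}
Then $D$ is the union of the sets $\partial\ph_\circ(0)$ over the programs in $\PP_\circ(\A)$ that satisfy \eqref{calm}.
\end{thm}
\begin{proof}
Inclusion \eqref{D} holds for these programs by \cite[Theorem~3.5 and Remark~3.6(iii)]{DMZ}. The Lipschitz continuity of $\ph$ used there follows from (MF) and inner semicontinuity. Conversely, let $v\in D$ and write
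\[
(v+r\xi,0)=c_F+rc_0+\sum_i\beta_ic_i,\qquad(\xi,0)=c'_0+\sum_i\gamma_ic'_i,
\]
with $c_F\in C_F$ and $c_i,c'_i\in C_i$. In case (b) we may assume that $c_0\ne(\xi,0)$. Indeed, if $c_0=(\xi,0)$, we can take $r=0$ and choose another $c_0$. Consider the data
\[
F(z):=\la c_F,z\ra,\quad f(z):=\max\{\la c_0,z\ra,\la c'_0,z\ra\},\quad g_i(z):=\max\{\la c_i,z\ra,\la c'_i,z\ra\}.
\]

In case (a), the lower-level problem is feasible by (MF), and linear programming duality together with $\Xi=\{\xi\}$ gives $\ph(x)=\la\xi,x\ra$. The same formula holds in case (b) if the $y$-part of $c_0$ is nonzero. In both situations $\gph S=\{z\mid g(z)\le0,\ f(z)\le\la\xi,x\ra\}$ is a convex polyhedral cone, and on it
\[
F(z)=\la v,x\ra-r\big(\la c_0,z\ra-\la\xi,x\ra\big)-\sum_i\beta_i\la c_i,z\ra\ge\la v,x\ra.
\]
Thus $\ph_\circ$ is finite and piecewise linear, $\ph_\circ(0)=0$, and $v\in\hd\ph_\circ(0)$. Hoffman's error bound for linear inequalities gives \eqref{calm} and $\dist(0,S_\circ(x))=O(|x|)$.

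In the remaining situation, $\ell=0$ and $c_0=(a,0)$ with $a\ne\xi$. Then $c_F=(v-r(a-\xi),0)$, and we take instead
\[
F(z):=\la c_F,z\ra-ry_1^3,\qquad f(z):=\la\xi,x\ra+\max\{0,\la a-\xi,x\ra+y_1^3\}.
\]
Here $\ph(x)=\la\xi,x\ra$ and $\ph_\circ(x)=\la v,x\ra$. The set $S_\circ(x)$ contains $(\la\xi-a,x\ra^{1/3},0,\dots,0)$. Moving $x$ in the direction $\xi-a$ proves \eqref{calm}.

In all cases $\bd G(0)\subset\A$, and it remains to fill $G$. If $\ell\ge1$, do so in the nonempty open cone $\{g_1>0\}$, with balls so small that they stay infeasible. If $\ell=0$, do so in the open set $\{f>\ph\}$, with balls so small that $f-\ph$ loses at most half of its value. When cubic terms are present, perform the insertions on the affine part and keep those terms. These changes preserve $\ph$, $S$, $\ph_\circ$, $S_\circ$ and \eqref{calm}.
\end{proof}

\begin{rem}[\bf basic subdifferentials of the data]
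The estimates in \cite{DMZ} use basic subdifferentials of the data in some terms, and these can be smaller than generalized gradients. The programs constructed in Theorems~\ref{attain}, \ref{fail} and~\ref{DMZsharp} all satisfy \eqref{full}. Hence, for data satisfying \eqref{full}, our lower bounds also apply to every estimate written with the basic subdifferentials of the functions $\la\lambda,G\ra$ at the reference point.
\end{rem}

\section{Necessary Optimality Conditions and a Cantor Set}\label{opt}

Theorem~\ref{upper} yields one optimality condition for both models. It involves neither $\ph$ nor a convex hull.

\begin{cor}[\bf necessary optimality condition]\label{noc}
Let $\A$ be admissible and satisfy {\rm(N)}, and let $G\in\PP_*(\A)$. If the origin locally minimizes $\ph_*$ over a closed set $X$, then $0\in E(\A)+N_X(0)$.
\end{cor}
\begin{proof}
Since $\ph_*$ is Lipschitz, Fermat's rule and the sum rule give $0\in\partial\ph_*(0)+N_X(0)$.
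\end{proof}

By Theorem~\ref{attain}, no estimate of $\partial\ph_*(0)$ in terms of $\A$ leads to a better condition. One may still look for the strongest necessary condition by other means. The next example shows that it has no formula like \eqref{E}. Let $\Delta\subset[0,1]$ be the middle-thirds Cantor set. Recall that $\Delta$ consists of the points whose orbit under $\tau\mapsto\min\{3\tau,3-3\tau\}$ stays in $[0,1]$.

\begin{thm}[\bf a Cantor set of compatible perturbations]\label{cantor}
For $n=2$ and $m=10$ there is an admissible polytope $\A$ satisfying {\rm(N)} such that, for $*\in\{\circ,p\}$ and $c\in\R^2$, the following are equivalent.
\begin{itemize}
\item[\bf(i)] For some program in $\PP_*(\A)$, the origin locally minimizes $\ph_*-\la c,\cdot\ra$ over $\R^2$.
\item[\bf(ii)] For some program in $\PP_*(\A)$, we have $c\in\hd\ph_*(0)$.
\item[\bf(iii)] $c\in\Delta\times\{0\}$.
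\end{itemize}
\end{thm}
\begin{proof}
{\em The polytope.} Write $x=(t,t')$, $u=(q,\sigma,\omega,e)$ and $u'=(q',\sigma',\omega',e')$. Put $T(t,e):=\min\{3t-2e,7e-3t\}$, so that
\begin{equation}\label{tent}
T\big(e(1+\tau),e\big)=e\big(1+\min\{3\tau,3-3\tau\}\big)\quad\text{for }e\ge0.
\end{equation}
Consider the inequalities
\begin{align}
\|u-u'\|_\infty&\le2|t-t'|,\label{r1}\\
|q+q'|&\le|t+t'|,\label{r2}\\
|\sigma'+4\sigma|&\le|t'-4t|,\label{r3}\\
\max\{|\omega'|,|e'-t|\}&\le5\big(|\sigma|+\max\{0,-t\}+|t'-t-q|\big),\label{r4}\\
\max\{|\omega'|,|e'-e|\}&\le36\big(|\omega|+|t'-T(t,e)|\big),\label{r5}\\
\max\{e-t,\,t-2e\}&\le5|\omega|.\label{r6}
\end{align}
Let $\Pi(x,u,u')$ be the maximum of $0$ and the six differences between the left and right sides. The function $\Psi:=q-3\Pi$ is built from linear forms by sums, differences and maxima. Hence $\Psi=\max_jP_j-\max_jQ_j$ for finitely many linear forms $P_j,Q_j$ in $(x,u,u')$.

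Let $\alpha,\beta\colon\R\to\R^4$ vanish at zero and have $2$-Lipschitz components. The associated {\em model program} has follower variable $y=(u,u',y_+,y_-)$, costs
\[
F:=y_+-y_-,\qquad f:=y_++y_-+R\sum_{i=1}^4(u_i+u'_i),
\]
and constraints
\[
\alpha(t)\le u,\qquad\beta(t')\le u',\qquad P_j(x,u,u')\le y_+,\qquad Q_j(x,u,u')\le y_-.
\]
Here $R$ exceeds twice the largest absolute value of a coefficient of the $P_j$ and $Q_j$. The follower's solution is unique, and
\begin{equation}\label{model}
\ph_\circ(x)=\ph_p(x)=\Psi\big(x,\alpha(t),\beta(t')\big).
\end{equation}

Let $\A$ be the set of Jacobians of the model programs with linear $\alpha$ and $\beta$. Thus eight entries range over $[-2,2]$, and the others are fixed. Condition (MF) holds, since raising $u,u'$ and raising $y_\pm$ much faster decreases every constraint function. The entries of any multiplier sum to one over the $P$-constraints and over the $Q$-constraints. By the choice of $R$, its first eight entries are positive. So (N) holds, and each basis consists of the first eight constraints, one $P$-constraint and one $Q$-constraint.

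The implication (i)$\Rightarrow$(ii) is Fermat's rule.

{\em Proof of {\rm(ii)$\Rightarrow$(iii)}.} Let $s_1$ be as in Proposition~\ref{loc}. Along some sequence $\lambda\downarrow0$, the maps $G(\lambda\,\cdot)/\lambda$ and $s_1(\lambda\,\cdot)/\lambda$ converge locally uniformly to maps $G^\infty$ and $s^\infty$. By \eqref{mv}, $G^\infty(z)-G^\infty(z')\in\A(z-z')$ for all $z,z'$. Hence $G^\infty$ is a model program for some $\alpha,\beta$. Since $\Gamma$ is a closed cone, $g^\infty(x,s^\infty(x))\in\Gamma$. The description of the bases and (ii) now give
\begin{equation}\label{ineq}
q(t)-3\Pi\big(x,\alpha(t),\beta(t')\big)\ge\la c,x\ra\quad\text{for all }x\in\R^2,
\end{equation}
where $q,\sigma,\omega,e$ also denote the components of $\alpha$.

Let $\pi$ be the maximum of $\Pi(x,\alpha(t),\beta(t'))$ over a square $[-r,r]^2$. For $|t|\le r$, the violations of \eqref{r2} at $(t,-t)$ and of \eqref{r1} at $(-t,-t)$ are at most $\pi$. So $q(t)+q(-t)\le2\pi$. Adding \eqref{ineq} at $x$ and at $-x$ yields $3\pi\le2\pi$. Thus $\pi=0$, and \eqref{r1}--\eqref{r6} hold everywhere. In particular, $\beta=\alpha$ and $q$ is odd. Then \eqref{ineq} forces $c_2=0$ and $q(t)=c_1t$.

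By \eqref{r3}, $\sigma(4)=-4\sigma(1)$, so $\sigma(t_0)=0$ for some $t_0\in[1,4]$. By \eqref{r4}, the point $t_1:=(1+c_1)t_0$ satisfies $\omega(t_1)=0$ and $e(t_1)=t_0$. By \eqref{r5}, the same holds for all $t_{k+1}:=T(t_k,t_0)$, $k\ge1$. By \eqref{r6}, all these points lie in $[t_0,2t_0]$. In view of \eqref{tent}, $c_1\in\Delta$.

{\em Proof of {\rm(iii)$\Rightarrow$(i)}.} Let $H:=\{0\}\cup\bigcup_{j\in\mathbb Z}4^j(1+\Delta)$. Define $\alpha=\beta=(q,\sigma,\omega,e)$ by
\[
q(t):=c_1t,\qquad\omega(t):=\dist(t,H),\qquad\sigma(t):=(-1)^j\dist\big(|t|,\{4^j,4^{j+1}\}\big)
\]
for $4^j\le|t|\le4^{j+1}$, and $\alpha(0):=0$. Let $e$ vanish on $(-\infty,0]$, equal $4^j$ on $[4^j,2\cdot4^j]$, and be affine on $[2\cdot4^j,4^{j+1}]$. Then $q,\sigma,\omega$ are $1$-Lipschitz, $e$ is $2$-Lipschitz, and $\sigma(4t)=-4\sigma(t)$. This gives \eqref{r1}--\eqref{r3}.

For \eqref{r4}, let $\rho$ be the expression in parentheses, and let $t_0$ be a point of $\{0\}\cup\{4^j\mid j\in\mathbb Z\}$ nearest to $t$. Then $|t-t_0|\le|\sigma(t)|+\max\{0,-t\}$. The point $t_1:=(1+c_1)t_0$ lies in $H$, and it satisfies $e(t_1)=t_0$ and $|t'-t_1|\le2\rho$. The left side is therefore at most $5\rho$.

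For \eqref{r5}, again let $\rho$ be the expression in parentheses, and let $t_0\in H$ be nearest to $t$. By \eqref{tent}, the point $t_1:=T(t_0,e(t_0))$ lies in $H$ and $e(t_1)=e(t_0)$. Since $t\mapsto T(t,e(t))$ is $17$-Lipschitz, $|t'-t_1|\le17\rho$. The left side is therefore at most $36\rho$. Finally, the left side of \eqref{r6} is a $5$-Lipschitz function of $t$ that is nonpositive on $H$.

Thus $\Pi$ vanishes, and \eqref{model} gives $\ph_*(x)=\la c,x\ra$. The data map satisfies $\bd G(0)\subset\A$ and is locally affine on a dense open set. Fill it at infeasible points, with balls so small that they stay infeasible. This produces a program in $\PP_*(\A)$ with the same value functions.
\end{proof}

\begin{rem}[\bf no strongest semialgebraic optimality condition]
Replacing $F$ by $F-\la c,x\ra$ translates $\A$ to a polytope $\A^c$. Consider a necessary optimality condition for $X=\R^2$ that is written with finitely many real quantifiers, polynomial inequalities, and membership in the generalized Jacobian. The conditions $0\in D$ and $0\in E(\A)$ are of this kind. By the Tarski--Seidenberg theorem, the set of $c$ for which it accepts $\A^c$ is semialgebraic. This set contains $\Delta\times\{0\}$, so it contains a nontrivial segment of $\R\times\{0\}$. The condition therefore accepts polytopes $\A^c$ for which no program in the nonempty class $\PP_*(\A^c)$ has a local solution at the origin.
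\end{rem}

\section{Concluding Remarks}\label{concl}

Under (MF) and inner semicontinuity, Corollary~\ref{dich} settles what the generalized Jacobian alone says about the Lipschitz continuity and the basic subdifferential of both two-level value functions. For a polytope $\A$ the smallest estimate of the basic subdifferential is semialgebraic. By Theorem~\ref{cantor}, the smallest estimate of the regular subdifferential need not be.

Three questions remain open here. First, when \eqref{calm} is assumed and (N) fails, we have found the smallest estimate only for the optimistic model, and only in the two cases of Theorem~\ref{DMZsharp}. Second, we have not treated inner semicompact solution maps, where several lower-level solutions interact as in \cite[Theorem~3.2]{DMZ}. Third, data that do not satisfy \eqref{full} may admit smaller estimates in terms of their nonconvex basic subdifferentials.

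\end{document}
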